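# A SHORT PROOF OF THE ORACLE PROPERTY FOR SPARSE SINGLE INDEX MODELS, WITH A CORRECTED VARIANCE

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of selection consistency and asymptotic normality for the penalized Hermite sieve estimator of a sparse index vector, the main theorem of Dong and Tu (2024). That theorem is false as printed, because its variance is incorrect. We prove it with the correct variance, the normal limit holding in directions where this variance does not degenerate. As in the original, the estimator is a local minimizer, the weighted basis functions are taken to be uniformly bounded, and signal strength, eigenvalue and undersmoothing conditions are imposed. All dimensions may diverge. The proof uses one comparison with oracle least squares and one scalar Taylor expansion. It needs neither curvature bounds on the penalty nor exponential tails.

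## 1. INTRODUCTION

Single index models are usually fitted by nonlinear optimization, both in fixed dimension (Ichimura, 1993) and in high dimension (Radchenko, 2015). Dong, Gao, and Peng (2015) observed that a Hermite expansion of the link turns the model into a linear regression, from whose coefficients the index can be recovered explicitly. Dong and Tu (2024, henceforth DT) add a weight and a folded concave penalty. Their main result, Theorem 3.1, asserts that the recovered index has the correct support and is asymptotically normal.

Their proof, the only one we know, follows Fan and Li (2001) and Fan and Liao (2014). It finds a preliminary rate by bounding the criterion on a sphere, checks a second-order condition, and extends the minimizer to the full space under conditions verified in a supplement. It then expands the first-order conditions and solves a matrix equation for the index. The last step contains a sign error, which invalidates the stated limit. This paper aims to prove the corrected theorem by a shorter route.

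Several closely related papers supply ideas used here. Kim, Choi, and Oh (2008) show that the oracle least squares estimator is a local minimizer under the SCAD penalty, and Zhang and Zhang (2012) compare local solutions with the oracle for general concave penalties. Solving on the true support and then checking the remaining gradient is the method of Wainwright (2009) and Fan and Lv (2011). That a Lipschitz perturbation moves the minimizer of a quadratically growing function only slightly is standard in optimization (Bonnans and Shapiro, 2000, Chapter 4).

The contribution is threefold. First, we minimize over a box on which the support is automatically correct and the penalty has a small Lipschitz constant. Pythagoras' theorem then gives the rate and the linear expansion at once, with no second-order analysis. Second, the recovery of the index is nonlinear only through one scalar. Expanding it in relative errors is valid uniformly in all dimensions and avoids the matrix equation. Third, we disprove the published limit and identify the correct one. Nothing from DT is used as a lemma. The outside tools are Nemirovski's inequality and the Berry–Esseen bound, both stated in Appendix A.

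Section 2 defines the estimator, Section 3 states the theorem and compares it with the published one, and Section 4 concludes. The Appendix contains the whole proof.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, and $\ell_j$ is the $j$th unit vector. For an index set $S$, $b_{(S)}$ is the subvector of $b$ on $S$, and $b_S$ is $b$ with its other entries set to zero. Constants $C$ do not depend on $n$. We write w.p.a.1 for "with probability approaching one."

## 2. METHODOLOGY

### 2.1. The Model and Sieve Expansion

Let
$$y_t=g(\mathbf x_t'\boldsymbol\theta_0)+\epsilon_t,\qquad t=1,\dots,n,$$
where $\boldsymbol\theta_0\in\mathbb R^d$, $\|\boldsymbol\theta_0\|=1$ and $\theta_{01}>0$. Let $J=\{1,\dots,d_1\}$ be the support of $\boldsymbol\theta_0$, and put $\boldsymbol\theta_1=\boldsymbol\theta_{0(J)}$. The model may change with $n$.

Define the normalized Hermite polynomials by $e^{uz-u^2/2}=\sum_i h_i(z)u^i/\sqrt{i!}$. Write $g=\sum_i c_ih_i$ in $L^2(\mathbb R,e^{-z^2/2})$ and, for $k\ge2$, put $\gamma_k=g-\sum_{i<k}c_ih_i$. For a multi-index $p$, let $\mathcal H_p(\mathbf x)=\prod_jh_{p_j}(x_j)$. Since $\|\boldsymbol\theta_0\|=1$, the generating function at $z=\mathbf x'\boldsymbol\theta_0$ factors over the coordinates. Comparing powers of $u$ gives
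$$g(\mathbf x'\boldsymbol\theta_0)=\sum_{|p|<k}\beta_{0p}\mathcal H_p(\mathbf x)+\gamma_k(\mathbf x'\boldsymbol\theta_0),\qquad \beta_{0p}=c_{|p|}\sqrt{\frac{|p|!}{p_1!\cdots p_d!}}\;\prod_j\theta_{0j}^{p_j}.\tag{2.1}$$
The vector $\boldsymbol\beta_0$ has $K=\binom{k+d-1}{d}$ entries. By the multinomial theorem, $\|\boldsymbol\beta_0\|^2=\sum_{i<k}c_i^2$.

### 2.2. Sparsity and Penalized Estimation

Let $S$ be the support of $\boldsymbol\beta_0$, $s=|S|\ge1$, and $\zeta_n=\frac12\min_{p\in S}|\beta_{0p}|$. The weights are $w_t=\exp(-\|\widetilde{\mathbf x}_t\|^2/2)$, where $\widetilde{\mathbf x}_t$ is a subvector containing the unbounded regressors. Put $W=\operatorname{diag}(w_1,\dots,w_n)$.

Multiply observation $t$ by $\sqrt{w_t/n}$, and let $\mathbf y$, $X$, $\boldsymbol\gamma$ and $\mathbf e$ collect the rescaled responses, basis functions, truncation errors and disturbances. Then $\mathbf y=X\boldsymbol\beta_0+\boldsymbol\gamma+\mathbf e$, and DT's criterion is
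$$Q_n(\boldsymbol\beta)=L_n(\boldsymbol\beta)+\sum_pP_n(|\beta_p|),\qquad L_n(\boldsymbol\beta)=\|\mathbf y-X\boldsymbol\beta\|^2.$$

Define the compact convex box
$$\mathcal D=\{\boldsymbol\beta:\ \beta_p=0\text{ for }p\notin S,\ \ |\beta_p-\beta_{0p}|\le\zeta_n\text{ for }p\in S\}.$$
Every point of $\mathcal D$ has support $S$ and the same signs as $\boldsymbol\beta_0$. DT's theorem concerns the local minimizer of their Theorem B.1, which is supported on $S$ and lies within $o_P(\zeta_n)$ of $\boldsymbol\beta_0$. It therefore belongs to $\mathcal D$ w.p.a.1. We treat every local minimizer in $\mathcal D$.

### 2.3. Recovery of the Index Vector

Choose $i$ with $1\le i<k$ and $c_i\ne0$. For $\boldsymbol\beta\in\mathbb R^K$, put $b_j=\beta_{i\ell_j}$, and define $m(\boldsymbol\beta)\in\mathbb R^d$ by
$$m_1=b_1,\qquad m_j=\beta_{(i-1)\ell_1+\ell_j}/\sqrt i\quad(j\ge2).$$
By (2.1), at $\boldsymbol\beta_0$ we have $b_j=c_i\theta_{0j}^i$ and $m=a_0\boldsymbol\theta_0$, where $a_0=c_i\theta_{01}^{i-1}$. Given $\widehat{\boldsymbol\beta}$, DT set
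$$\widehat c_i=\operatorname{sgn}(\widehat b_1)\Big(\sum_j|\widehat b_j|^{2/i}\Big)^{i/2},\qquad \widehat\theta_{01}=(\widehat b_1/\widehat c_i)^{1/i},\qquad \widehat{\boldsymbol\theta}=\frac{m(\widehat{\boldsymbol\beta})}{\widehat c_i\widehat\theta_{01}^{\,i-1}}.$$
The last denominator equals $\widehat b_1/\widehat\theta_{01}=a(\widehat{\boldsymbol\beta})$, where
$$a(\boldsymbol\beta)=\operatorname{sgn}(b_1)\,|b_1|^{1-1/i}\Big(\sum_j|b_j|^{2/i}\Big)^{1/2},\qquad a(\boldsymbol\beta_0)=a_0.\tag{2.2}$$
Let $\widehat J$ be the support of $\widehat{\boldsymbol\theta}$, and put $\widehat{\boldsymbol\theta}_1=\widehat{\boldsymbol\theta}_{(J)}$.

## 3. ASYMPTOTIC THEORY

### 3.1. Assumptions

Write $\mathbf z_t=(\mathcal H_p(\mathbf x_t))_{p\in S}$.

**Assumption 3.1.** The pairs $(\epsilon_t,\mathbf x_t)$ are i.i.d. Almost surely, $E(\epsilon_t|\mathbf x_t)=0$, $E(\epsilon_t^2|\mathbf x_t)=\sigma_e^2$ for a fixed $\sigma_e^2>0$, and $E(\epsilon_t^4|\mathbf x_t)\le C$.

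**Assumption 3.2.** (a) $w_t^{1/2}|\mathcal H_p(\mathbf x_t)|\le C$ almost surely for all $|p|<k$. (b) The eigenvalues of $\Omega=E[w_t\mathbf z_t\mathbf z_t']$ and $\Psi=E[w_t^2\mathbf z_t\mathbf z_t']$ lie in $[1/C,C]$.

**Assumption 3.3.** $\sum_ic_i^2\le C$ and $nE\gamma_k^2(\mathbf x_t'\boldsymbol\theta_0)\to0$.

**Assumption 3.4.** The penalty $P_n$ is concave and nondecreasing on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at the origin. Moreover,

- (i) $\sqrt{s/n}=o(\zeta_n)$;
- (ii) $\sqrt s\,P_n'(\zeta_n)=o(n^{-1/2})$;
- (iii) $\sqrt{(s+\log K)/n}=o(P_n'(0^+))$, where $P_n'(0^+)=\infty$ is allowed.

Assumption 3.1 is DT's Assumption 3.1(a), and Assumption 3.2(b) is imposed just before their theorem. Assumption 3.4 is weaker than their Assumptions 3.4 and 3.5(i)–(ii).

Assumption 3.3 follows from their condition $\|\gamma_k\|_{L^2}=o((sn)^{-1/2})$ and the bound $E\gamma_k^2\le C\|\gamma_k\|_{L^2}^2$ used in their supplement. For a fixed link, that bound is not even needed, since their conditions force $\gamma_k=0$ eventually. Indeed, a nonzero $c_j$ satisfies $|c_j|\ge2\zeta_n\gg n^{-1/2}$ if $j<k$, and $|c_j|\le\|\gamma_k\|_{L^2}\ll n^{-1/2}$ if $j\ge k$. So for large $n$, no $nc_j^2$ lies in $[1,2]$. Taking $n=\lceil c_j^{-2}\rceil$ shows that only finitely many $c_j$ are nonzero. Thus $g$ is a polynomial, whose degree is eventually below $k$.

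Assumption 3.2(a) is not among DT's numbered assumptions. They treat boundedness of the weighted basis as a consequence of the weighting (see their Section 2.2 and the proof of their Theorem B.1). Since $|h_j(z)|\le e^{z^2/4}$ for all $j$ and $z$ (Indritz, 1961),
$$w_t^{1/2}|\mathcal H_p(\mathbf x_t)|\le\exp\Big(\tfrac14\sum_{j\text{ unweighted},\ p_j>0}x_{tj}^2\Big).\tag{3.1}$$
Hence Assumption 3.2(a) holds whenever the unweighted subvector, which DT take to have bounded support, is bounded in norm uniformly in $n$. Remark 3.2 covers the case in which only its coordinates are bounded.

### 3.2. Asymptotic Properties

Let $M$ be the $d_1\times s$ matrix defined by $M\boldsymbol\beta_{(S)}=m(\boldsymbol\beta)_{(J)}$. This is DT's $A_iR_i$, and $\|M\|=1$. Define weights $\pi_j$, which sum to one, and a vector $\mathbf q\in\mathbb R^s$ by
$$\pi_j=\frac{\theta_{0j}^2}{i}+\Big(1-\frac1i\Big)\mathbf 1\{j=1\},\qquad q_{i\ell_j}=\frac{a_0\pi_j}{\beta_{0,i\ell_j}}\qquad(j\in J),$$
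with all other entries of $\mathbf q$ equal to zero. Put
$$B=M-\boldsymbol\theta_1\mathbf q',\qquad V=\sigma_e^2\,\Omega^{-1}\Psi\Omega^{-1}.$$

**THEOREM 3.1.** *Let Assumptions 3.1–3.4 hold. Then, w.p.a.1, $Q_n$ has a local minimizer on $\mathbb R^K$ that lies in $\mathcal D$. Let $\widehat{\boldsymbol\beta}$ be any estimator that is such a minimizer w.p.a.1. Let $1\le i<k$ with $c_i\neq0$, and let $\boldsymbol\alpha\in\mathbb R^{d_1}$ be a unit vector. Both are nonrandom and may depend on $n$.*

1. *$P(\widehat J=J)\to1$.*
2. *Put*
$$T_n=\sqrt n\,\frac{\widehat b_1}{\widehat\theta_{01}}\,\boldsymbol\alpha'(\widehat{\boldsymbol\theta}_1-\boldsymbol\theta_1),\qquad\sigma_n^2=\boldsymbol\alpha'BVB'\boldsymbol\alpha.$$
*If $\|M'\boldsymbol\alpha\|=O(\sigma_n)$, in particular if $\liminf\sigma_n>0$ or $\boldsymbol\alpha'\boldsymbol\theta_1=0$, then*
$$T_n/\sigma_n\xrightarrow{d}\mathcal N(0,1).$$
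*If $\sigma_n\to0$, then $T_n\xrightarrow{P}0$.*

For $i=1$ we have $B=(I-\boldsymbol\theta_1\boldsymbol\theta_1')M$, the usual form for a normalized vector. For $i\ge2$ and $d_1\ge2$, $B$ has full row rank. Indeed, if $B'\boldsymbol\alpha=0$, the coordinate $i\ell_2$ gives $\boldsymbol\alpha'\boldsymbol\theta_1=0$, and then $M'\boldsymbol\alpha=0$. In that case, with $i$ and $\boldsymbol\theta_1$ fixed, the normal limit holds in every direction.

**Remark 3.1 (The published statement is false).** DT claim a standard normal limit for every $\boldsymbol\alpha$, with $B$ replaced by
$$\big[I+\boldsymbol\theta_1\ell_1'/\theta_{01}\big]^{-1}\big[M+\boldsymbol\theta_1\ell_1'M/\theta_{01}\big]=M.$$
This agrees with Theorem 3.1 when $\boldsymbol\alpha'\boldsymbol\theta_1=0$, but it fails in general. Suppose $c_1\neq0$, and take $i=1$ and $\boldsymbol\alpha=\boldsymbol\theta_1$. On $\mathcal D$, the estimator $\widehat{\boldsymbol\theta}_1$ is a unit vector, so $\boldsymbol\theta_1'(\widehat{\boldsymbol\theta}_1-\boldsymbol\theta_1)\le0$. Also, $a(\widehat{\boldsymbol\beta})$ has the sign of $c_1$. Thus $c_1T_n\le0$ w.p.a.1, and no positive normalization makes $T_n$ asymptotically standard normal.

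For a model satisfying both their assumptions and ours, take $g(z)=z$, $\boldsymbol\theta_0=(\ell_1+\ell_2)/\sqrt2$, independent $x_{tj}$ uniform on $[-1/j,1/j]$, independent standard normal errors, $w_t=1$, $k=d=\lceil\log n\rceil+2$, and the SCAD penalty with $\lambda_n=n^{-1/4}$.

The error is a sign in the third line of the first display in DT's proof of their Theorem 3.1. With the sign restored, the matrix they invert becomes $I-\boldsymbol\theta_1\ell_1'/\theta_{01}$, which is singular.

**Remark 3.2 (The bound outside the support).** Assumption 3.2(a) for $p\notin S$ is used only to prove that the estimator exists. Suppose the link is fixed and the unweighted coordinates merely have a common bound. Under DT's conditions $g$ is a polynomial, so (3.1) still gives the bound for $p\in S$. Parts 1 and 2 therefore hold under their assumptions whenever their estimator exists.

Existence can fail without the bound. In the example above, take instead $\boldsymbol\theta_0=\ell_1$, $x_{t1}$ uniform on $[1,2]$, the other coordinates uniform on $\{-2,2\}$, and $k=d=\lceil\log_2n\rceil+1$. For large $n$ the penalty on the active coefficient is flat, so a local minimizer in $\mathcal D$ must be the least squares fit on $x_{t1}$, with residuals $\widehat\epsilon_t$. The derivative of $L_n$ along the basis function $x_{t2}\cdots x_{td}$ is then $-2^dn^{-1}\sum_t\eta_t\widehat\epsilon_t$, where the $\eta_t$ are independent random signs, independent of the residuals. Since $n^{-1/2}\sum_t\eta_t\widehat\epsilon_t\xrightarrow{d}\mathcal N(0,1)$, this derivative exceeds $\lambda_n$ in absolute value w.p.a.1. Hence the fit is not a local minimizer.

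## 4. CONCLUSION

Under Assumptions 3.1–3.4, the penalized estimator lies within $o_P(n^{-1/2})$ of oracle least squares, and the limit theory for the index follows from expanding one scalar. Inference on the index should use the matrix $B$ in place of the published one. DT's results on the refitted link function and on screening are separate and are not examined here.

## APPENDIX

Part A proves two lemmas, Part B treats the linear coefficients, and Part C proves Theorem 3.1. Assumptions 3.1–3.4 are in force throughout.

### A. Auxiliary Lemmas

We use two classical inequalities for independent, centered $U_1,\dots,U_n$.

- *Nemirovski's inequality.* If $U_t\in\mathbb R^K$, then $E\|\sum_tU_t\|_\infty^2\le8\log(2K)\sum_tE\|U_t\|_\infty^2$ (Dümbgen et al., 2010; Corollary 3.5 of the arXiv version).
- *The Berry–Esseen bound.* If the $U_t$ are real and $\sum_tEU_t^2=1$, the distribution function of $\sum_tU_t$ is uniformly within $C\sum_tE|U_t|^3$ of the standard normal one (Petrov, 1975, Chapter V).

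Let $X_{(S)}$ consist of the columns of $X$ in $S$, and put
$$G=X_{(S)}'X_{(S)},\qquad V_n=\sigma_e^2G^{-1}X_{(S)}'WX_{(S)}G^{-1}.$$
For a small fixed $\kappa>0$, let $\mathcal E_n$ be the event that the eigenvalues of $G$ and $V_n$ lie in $[\kappa,1/\kappa]$. This event depends only on the regressors. Set $\boldsymbol\xi=G^{-1}X_{(S)}'\mathbf e$ on $\mathcal E_n$, and $\boldsymbol\xi=0$ otherwise.

**LEMMA A.1.**

1. *$P(\mathcal E_n)\to1$, and $E(\mathbf v'\boldsymbol\xi)^2\le\|\mathbf v\|^2/(\kappa n)$ for every $\mathbf v\in\mathbb R^s$.*
2. *For any nonrandom sequence $\mathbf v\ne0$, $\sqrt n\,\mathbf v'\boldsymbol\xi/(\mathbf v'V\mathbf v)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*
3. *$\|\boldsymbol\gamma\|=o_P(n^{-1/2})$ and $\|X'\mathbf e\|_\infty=O_P(\sqrt{\log K/n})$.*

**Proof.** (1) Since $4s\zeta_n^2\le\|\boldsymbol\beta_0\|^2\le C$, Assumption 3.4(i) gives $s^2/n\to0$. The entries of $G$ and $X_{(S)}'WX_{(S)}$ are averages of bounded i.i.d. variables. Their mean squared Frobenius distances from $\Omega$ and $\Psi$ are therefore $O(s^2/n)$. By Assumption 3.2(b), $\|V_n-V\|\xrightarrow{P}0$, and $P(\mathcal E_n)\to1$ if $\kappa$ is small enough. On $\mathcal E_n$, given the regressors, $\boldsymbol\xi$ has mean zero and covariance $V_n/n$. This gives the moment bound.

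(2) On $\mathcal E_n$ we have $\sqrt n\,\mathbf v'\boldsymbol\xi=\sum_t\omega_t\epsilon_t$, with $\omega_t=n^{-1/2}w_t\mathbf v'G^{-1}\mathbf z_t$. Here
$$\max_t|\omega_t|\le C\|\mathbf v\|\sqrt{s/n},\qquad\sigma_e^2\sum_t\omega_t^2=\mathbf v'V_n\mathbf v\ge\kappa\|\mathbf v\|^2.$$
Conditionally on the regressors, the Berry–Esseen bound for the standardized sum is thus at most $C\sqrt{s/n}\to0$. Take expectations and use $\mathbf v'V_n\mathbf v/\mathbf v'V\mathbf v\xrightarrow{P}1$.

(3) We have $E\|\boldsymbol\gamma\|^2\le E\gamma_k^2(\mathbf x_t'\boldsymbol\theta_0)=o(1/n)$. The vector $X'\mathbf e$ is a sum of $n$ independent centered vectors with maximum norms at most $C|\epsilon_t|/n$, so Nemirovski's inequality gives the second claim. □

**LEMMA A.2.** *For $\boldsymbol\beta\in\mathcal D$ and $\Delta=(\boldsymbol\beta-\boldsymbol\beta_0)_{(S)}$,*
$$|a(\boldsymbol\beta)-a_0-\mathbf q'\Delta|\le\frac{C}{\zeta_n}\sum_{p\in S}|q_p|\Delta_p^2,$$
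*where $C$ is an absolute constant.*

**Proof.** For $j\in J$, put $r_j=\Delta_{i\ell_j}/\beta_{0,i\ell_j}$, so that $|r_j|\le1/2$. By (2.2),
$$a(\boldsymbol\beta)/a_0=(1+r_1)^{1-1/i}\Big(\sum_{j\in J}\theta_{0j}^2(1+r_j)^{2/i}\Big)^{1/2}.$$
Let
$$u_1=(1-1/i)r_1,\qquad u_2=i^{-1}\sum_j\theta_{0j}^2r_j,\qquad N=\sum_j\pi_jr_j^2\le1/4.$$
Then $u_1^2\le N$, and $u_2^2\le N$ by the Cauchy–Schwarz inequality.

Uniformly in $0\le\nu\le2$ and $|r|\le1/2$, we have $(1+r)^\nu=1+\nu r+O(\nu r^2)$. So the first factor is $1+u_1+O(N)$, and the sum under the root is $1+2u_2+O(N)$. That sum lies in $[1/4,9/4]$, so its root is $1+u_2+O(N)$. Multiplying,
$$a(\boldsymbol\beta)=a_0(1+u_1+u_2)+O(|a_0|N).$$
Finally, $a_0(u_1+u_2)=a_0\sum_j\pi_jr_j=\mathbf q'\Delta$, and $|a_0|N=\sum_p|q_p|\Delta_p^2/|\beta_{0p}|$ with $|\beta_{0p}|\ge2\zeta_n$. □

### B. Asymptotic Inference for the Linear Coefficients

**THEOREM B.1.** *W.p.a.1, $Q_n$ has a local minimizer on $\mathbb R^K$ that lies in $\mathcal D$. Uniformly over all such minimizers $\widehat{\boldsymbol\beta}$,*
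$$\|(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)_{(S)}-\boldsymbol\xi\|=o_P(n^{-1/2}).\tag{B.1}$$

**Proof.** Work on $\mathcal E_n$. Let $\boldsymbol\beta^\circ$ be the oracle estimator, which minimizes $L_n$ among vectors supported on $S$. By Lemma A.1,
$$(\boldsymbol\beta^\circ-\boldsymbol\beta_0)_{(S)}=\boldsymbol\xi+G^{-1}X_{(S)}'\boldsymbol\gamma=\boldsymbol\xi+o_P(n^{-1/2}),\qquad\|\boldsymbol\xi\|=O_P(\sqrt{s/n})=o_P(\zeta_n).$$
Hence $\boldsymbol\beta^\circ\in\mathcal D$ w.p.a.1.

Let $\widehat{\boldsymbol\beta}$ be any local minimizer of the restriction of $Q_n$ to $\mathcal D$. One exists by compactness, and every local minimizer on $\mathbb R^K$ lying in $\mathcal D$ is of this kind. Put $\boldsymbol\delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta^\circ$. By Pythagoras' theorem, $L_n(\boldsymbol\beta^\circ+\mathbf u)=L_n(\boldsymbol\beta^\circ)+\|X\mathbf u\|^2$ for $\mathbf u$ supported on $S$. On $\mathcal D$ every active coordinate has modulus at least $\zeta_n$, so by concavity the total penalty is Lipschitz there with constant $\sqrt sP_n'(\zeta_n)$. For small $\tau>0$ the point $\widehat{\boldsymbol\beta}-\tau\boldsymbol\delta$ lies in $\mathcal D$, and
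$$0\le Q_n(\widehat{\boldsymbol\beta}-\tau\boldsymbol\delta)-Q_n(\widehat{\boldsymbol\beta})\le-(2\tau-\tau^2)\kappa\|\boldsymbol\delta\|^2+\tau\sqrt sP_n'(\zeta_n)\|\boldsymbol\delta\|.$$
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\|\boldsymbol\delta\|\le\sqrt sP_n'(\zeta_n)/(2\kappa)=o(n^{-1/2})$. This proves (B.1).

It remains to show that $\widehat{\boldsymbol\beta}$ is a local minimizer on $\mathbb R^K$. Since $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(\sqrt{s/n})=o_P(\zeta_n)$, it lies in the relative interior of $\mathcal D$ w.p.a.1. The columns of $X$ have norm at most $C$, so
$$\|\nabla L_n(\widehat{\boldsymbol\beta})\|_\infty\le2\|X'\mathbf e\|_\infty+C\big(\|\boldsymbol\gamma\|+\|X(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)\|\big)=O_P\Big(\sqrt{(s+\log K)/n}\Big).$$
By Assumption 3.4(iii), w.p.a.1 there is a $\rho$ with $\|\nabla L_n(\widehat{\boldsymbol\beta})\|_\infty<\rho<P_n'(0^+)$. For all $\boldsymbol\beta$ close enough to $\widehat{\boldsymbol\beta}$, we then have $\boldsymbol\beta_S\in\mathcal D$ and $\|\nabla L_n(\boldsymbol\beta_S)\|_\infty<\rho$. Concavity also gives $P_n(|\beta_p|)\ge\rho|\beta_p|$ for $p\notin S$. By convexity of $L_n$,
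$$Q_n(\boldsymbol\beta)\ge Q_n(\boldsymbol\beta_S)+\sum_{p\notin S}\big\{P_n(|\beta_p|)-\rho|\beta_p|\big\}\ge Q_n(\boldsymbol\beta_S)\ge Q_n(\widehat{\boldsymbol\beta}).\qquad\square$$

### C. Proof of the Main Result

**Proof of Theorem 3.1.** Existence is part of Theorem B.1. Work on the event $\widehat{\boldsymbol\beta}\in\mathcal D$.

(1) The support of $\widehat{\boldsymbol\beta}$ is $S$. Hence $a(\widehat{\boldsymbol\beta})\neq0$, and $m(\widehat{\boldsymbol\beta})$ has the same support as $m(\boldsymbol\beta_0)=a_0\boldsymbol\theta_0$. Thus $\widehat J=J$.

(2) Put $\Delta=(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)_{(S)}$ and $R=a(\widehat{\boldsymbol\beta})-a_0-\mathbf q'\Delta$. Since $a(\widehat{\boldsymbol\beta})\widehat{\boldsymbol\theta}_1=M\widehat{\boldsymbol\beta}_{(S)}=a_0\boldsymbol\theta_1+M\Delta$, we have the exact identity
$$a(\widehat{\boldsymbol\beta})(\widehat{\boldsymbol\theta}_1-\boldsymbol\theta_1)=B\Delta-R\,\boldsymbol\theta_1.\tag{C.1}$$
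By Lemma A.2, the bound $E\xi_p^2\le1/(\kappa n)$, and (B.1),
$$|R|\le\frac{2C}{\zeta_n}\Big(\sum_p|q_p|\xi_p^2+\|\mathbf q\|_1\|\Delta-\boldsymbol\xi\|^2\Big)=O_P\Big(\frac{\sqrt s\,\|\mathbf q\|}{n\zeta_n}\Big)=o_P\Big(\frac{\|\mathbf q\|}{\sqrt n}\Big).$$
Let $\mathbf v=B'\boldsymbol\alpha$. Then $(\boldsymbol\alpha'\boldsymbol\theta_1)\mathbf q=M'\boldsymbol\alpha-\mathbf v$, so $|\boldsymbol\alpha'\boldsymbol\theta_1|\,\|\mathbf q\|\le\|M'\boldsymbol\alpha\|+\|\mathbf v\|$. Multiplying (C.1) by $\sqrt n\,\boldsymbol\alpha'$ and using (B.1) once more gives
$$T_n=\sqrt n\,\mathbf v'\boldsymbol\xi+o_P\big(\|\mathbf v\|+\|M'\boldsymbol\alpha\|\big).$$
By Assumption 3.2(b), $\sigma_n=(\mathbf v'V\mathbf v)^{1/2}$ is of exact order $\|\mathbf v\|$.

If $\|M'\boldsymbol\alpha\|=O(\sigma_n)$, the remainder is $o_P(\sigma_n)$, and Lemma A.1(2) gives the normal limit. This condition holds when $\liminf\sigma_n>0$, because $\|M'\boldsymbol\alpha\|\le1$. It also holds when $\boldsymbol\alpha'\boldsymbol\theta_1=0$, because then $\mathbf v=M'\boldsymbol\alpha$. If $\sigma_n\to0$, Lemma A.1(1) shows that $T_n=o_P(1)$. □
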